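\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\bf Gaussian Process Based Moving Horizon Estimation:\\ Local Error Bounds without Detectability of the Learned Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies moving horizon estimation (MHE) with a Gaussian process model for discrete-time systems with continuous dynamics, compact state and input sets, and additive disturbances. The stability theorem of Wolff, Lopez, and M\"uller requires a detectable learned model, and its offset is proportional to the largest model error on the whole domain. We only require that either the plant or the learned model is exponentially detectable with known constants. We also replace the global error by the model error on the region where the posterior variance is no larger than along the recent true trajectory. No bound on this error has to be known. We give two estimators, both based on globally solved optimization problems. The first uses a finite grid of variance levels, keeps the original horizon condition, and returns the original estimate under the original assumption. The second is a minimax scheme. For a quadratic detectability Lyapunov function with rate $\eta$, it is stable for every horizon, and its asymptotic gain from model error to estimation error can be made arbitrarily close to $\sqrt{2/(1-\eta)}$. No estimator guarantees a smaller gain for all dimensions and data sets. A scalar example shows that the original scheme does not satisfy such local bounds.
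\end{abstract}

\section{INTRODUCTION}
Moving horizon estimation (MHE) \cite{Rawlings} reconstructs the state of a system by fitting a trajectory to a window of recent measurements. If the model is exact, then exponential incremental input/output-to-state stability ($\delta$-IOSS), a standard notion of detectability \cite{Allan}, implies robust stability of discounted MHE for sufficiently long windows \cite{Schiller}.

When no model is at hand, one can be learned by Gaussian process (GP) regression \cite{Rasmussen}. A GP model is typically accurate near the training data and returns to its prior away from them. It can therefore contain spurious trajectories that explain the measurements perfectly, and it need not be detectable even if the plant is.

The closest earlier work is by Wolff, Lopez, and M\"uller \cite{Wolff}, who use the posterior mean as the MHE model and the posterior variance in the weights. Their Theorem~1 assumes that the \emph{learned} model is $\delta$-IOSS on the whole constraint set, and its offset is proportional to the \emph{largest} model error on that set. The follow-up \cite{WolffJ} adds a sufficient condition under which $\delta$-IOSS survives the approximation. Parametric uncertainty without informative data is treated in \cite{Muntwiler}. In \cite{Huang}, a map from input/output windows to states is learned instead of the dynamics. The resulting bound depends on local data coverage, but it needs an approximate finite-window reconstruction map in (or close to) the kernel space, together with a contraction condition.

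Our contribution is to weaken the assumption and to localize the conclusion of \cite[Thm.~1]{Wolff} at the same time. Exponential $\delta$-IOSS of the \emph{plant}, with known constants, is sufficient. The error bound then involves the model error only at points that are about as well covered by data as the true trajectory, or better. This holds for continuous dynamics on compact sets and for arbitrary training data. We prove it first for an extension of the scheme in \cite{Wolff} (Theorem~\ref{thm:A}), and then, with a weaker horizon condition and smaller gains, for a minimax scheme (Theorem~\ref{thm:B}). For quadratic Lyapunov functions, lower bounds show that each of the two limiting gains of the latter is optimal (Theorem~\ref{thm:lower}).

Several ideas come from elsewhere. Guarantees that need coverage of only one trajectory are familiar from pessimistic offline reinforcement learning \cite{Jin}, where a valid error bound is supplied to the algorithm. To avoid this, we adapt the comparison principle of Goldenshluger and Lepski \cite{GL}. Our minimax scheme is in the tradition of game-theoretic estimation \cite{Basar}, and its analysis extends the classical proof of Kirszbraun's theorem \cite{Kirszbraun}, a theorem used for observer design in \cite{Marconi}.

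Section~\ref{sec:pre} fixes the setting and Section~\ref{sec:scheme} defines the estimators. Section~\ref{sec:stab} contains the results, Section~\ref{sec:ex} an example, and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

\section{PRELIMINARIES AND SETTING}
\label{sec:pre}
We write $\|x\|_P^2=x^\top Px$, and $\lambda_{\max}(P_2,P_1)$ for the smallest $\lambda$ with $P_2\le\lambda P_1$ in the semidefinite order. Stacked vectors are written $(a,b)$, and $0^0=1$. The plant is
\begin{equation}
x(t+1)=f(x(t),u(t))+w(t),\qquad y(t)=h(x(t),u(t))+v(t),
\label{eq:sys}
\end{equation}
with $x(t)\in\mathbb X\subset\mathbb R^n$, $u(t)\in\mathbb U$, and $y(t)\in\mathbb R^p$ for all $t\ge0$. The set $\mathcal Z\coloneqq\mathbb X\times\mathbb U\subset\mathbb R^{n_d}$ is compact, and $F\coloneqq(f,h)$ is continuous and unknown. We put $d(t)\coloneqq(x(t),u(t))$ and $\omega(t)\coloneqq(w(t),v(t))$. Only $u$ and $y$ are measured online.

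Each component $F_i$, $i=1,\dots,n+p$, is learned offline by a zero-mean GP with squared exponential kernel $k_i(d,d')=\sigma_{f,i}^2\exp(-\frac12\|d-d'\|^2_{\Lambda_i^{-1}})$, where $\sigma_{f,i}>0$ and $\Lambda_i>0$. Given regression inputs $D=(d_1,\dots,d_N)$, targets $Y_i\in\mathbb R^N$, and the Gram matrix $K_i$, the posterior mean and variance are
\begin{align*}
m_{+,i}(d)&=k_i(d,D)(K_i+\tau_iI)^{-1}Y_i,\\
\sigma_i^2(d)&=k_i(d,d)-k_i(d,D)(K_i+\tau_iI)^{-1}k_i(D,d).
\end{align*}
Here $\tau_i\ge0$, and the inputs are distinct if $\tau_i=0$. Let $m_+$ be the vector of means and let $\sigma\coloneqq(\sum_i\sigma_i^2)^{1/2}$. The data may be corrupted in any way, in particular by noisy offline state measurements.

We fix $\eta\in[0,1)$, positive definite matrices $P_1,P_2$ and $S=\mathrm{diag}(Q,R)$, and continuous weights $S_d$ with $S\le S_d\le\kappa S$ for all $d\in\mathcal Z$. The variance-dependent weights of \cite{Wolff} are obtained, in the notation used there, for $S_d=\mathrm{diag}(Q_d^{-1},R_d^{-1})$ and $S=\mathrm{diag}(Q_{\min}^{-1},R_{\min}^{-1})$. The \emph{local model error} is
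\begin{equation}
\alpha(s)\coloneqq\max\{\|F(d)-m_+(d)\|_S:\ d\in\mathcal Z,\ \sigma(d)\le s\},
\label{eq:alpha}
\end{equation}
with $\alpha(s)=0$ if the set is empty. This function is nondecreasing, and its largest value is the global error $\alpha^{\max}\coloneqq\max_{\mathcal Z}\|F-m_+\|_S$. The estimators do not know $\alpha$.

\section{GP BASED MHE SCHEMES}
\label{sec:scheme}
Let $M\ge1$ be the horizon and $\hat x(0)$ an initial estimate. At time $t\ge1$, put $M_t\coloneqq\min\{t,M\}$. A \emph{candidate} is a sequence $z=(z(t-M_t),\dots,z(t))\in\mathbb X^{M_t+1}$. With $d_z(j)\coloneqq(z(j),u(j))$, the disturbance that the learned model attributes to $z$ is
\[
\omega_z(j)\coloneqq(z(j+1),y(j))-m_+(d_z(j)).
\]
Suppressing the dependence on $t$, we define the prior residual, the stacked disturbance residual, the cost, and the uncertainty level of $z$:
\begin{align*}
\pi(z)&\coloneqq\eta^{M_t/2}P_2^{1/2}\big(z(t-M_t)-\hat x(t-M_t)\big),\\
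\rho(z)&\coloneqq\big(\eta^{(j-1)/2}S^{1/2}\omega_z(t-j)\big)_{j=1}^{M_t},\\
r(z)&\coloneqq\Big(\|\pi(z)\|^2+\sum_{j=1}^{M_t}\eta^{j-1}\|\omega_z(t-j)\|^2_{S_{d_z(t-j)}}\Big)^{1/2},\\
\bar\sigma(z)&\coloneqq\max_{1\le j\le M_t}\sigma(d_z(t-j)).
\end{align*}
The scheme of \cite{Wolff} minimizes $2r(z)^2$ over all candidates and returns the last state of a minimizer.

\emph{Validated MHE.} Choose thresholds $0\le s_1<\dots<s_L$ with $s_L\ge\max_{\mathcal Z}\sigma$, and let $\mathcal C_l\coloneqq\{z:\bar\sigma(z)\le s_l\}$. For each $l$ with $\mathcal C_l\ne\emptyset$, compute
\begin{subequations}\label{eq:A}
\begin{align}
z^l&\in\argmin_{z\in\mathcal C_l}r(z),\label{eq:A1}\\
V_l&\coloneqq\max\Big\{r(z^l),\ \max_{z\in\mathcal C_l}\big[\|z^l(t)-z(t)\|_{P_1}-r(z)\big]\Big\}.\label{eq:A2}
\end{align}
\end{subequations}
The estimate is $\hat x(t)\coloneqq z^{\hat l}(t)$, where $\hat l$ is the largest minimizer of $V_l$. The optima exist by compactness, and at most $2L$ programs of the usual MHE size are solved per step. The score $V_l$ is large if level $l$ cannot explain the measurements. It is also large if level $l$ explains them well in two very different ways, which a detectable model cannot do.

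\emph{Minimax MHE.} Choose $\gamma>1$ and let $\gamma'\coloneqq\gamma/(\gamma-1)$. For two candidates, put
\[
g(z,z')\coloneqq\max\big\{0,\ \|z(t)-z'(t)\|_{P_1}^2-\|\pi(z)-\pi(z')\|^2\big\}^{1/2}.
\]
For a candidate $z$ and a vector $\nu\in\mathbb R^{M_t(n+p)}$, which stands for the weighted true disturbances, define
\begin{subequations}\label{eq:B}
\begin{align}
b(z,\nu)&\coloneqq\max\Big\{\|\rho(z)-\nu\|,\ \max_{z':\,\bar\sigma(z')\le\bar\sigma(z)}\big[g(z,z')-\|\rho(z')-\nu\|\big]\Big\},\label{eq:B1}\\
J(z,\nu)&\coloneqq\|\pi(z)\|^2+\gamma\|\nu\|^2+2\gamma'b(z,\nu)^2,\label{eq:B2}\\
\hat x(t)&\coloneqq\argmin_{\xi\in\mathbb R^n}\ \sup_{z,\nu}\big[\|\xi-z(t)\|_{P_1}^2-J(z,\nu)\big].\label{eq:B3}
\end{align}
\end{subequations}
The number $b(z,\nu)$ is a lower bound on the weighted model error that must be present up to level $\bar\sigma(z)$ if $(z,\nu)$ is the truth. The supremum in \eqref{eq:B3} equals $\|\xi\|_{P_1}^2$ plus a finite convex function of $\xi$, so it has a unique minimizer. This nested problem is much more demanding than \eqref{eq:A}, and its purpose is to show what can be achieved. As in \cite{Wolff}, all optima are understood to be global.

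\section{ROBUST STABILITY ANALYSIS}
\label{sec:stab}
Let $e(t)\coloneqq\hat x(t)-x(t)$. The following is an equivalent form of \cite[Def.~1]{Wolff}.
\begin{definition}
An estimator is practically robustly exponentially stable (pRES) if there are $C>0$, $\vartheta\in[0,1)$, and an offset $\bar\alpha\ge0$ such that
\[
\|e(t)\|\le\max\Big\{C\vartheta^t\|e(0)\|,\ \max_{0\le q<t}C\vartheta^q\|\omega(t-q-1)\|,\ \bar\alpha\Big\}
\]
for all $t\ge0$, all $\hat x(0)\in\mathbb X$, and all trajectories of \eqref{eq:sys}.
\end{definition}
Since $\mathbb X$ is bounded, the value of such a statement lies in the size of the offset.

\begin{assumption}
\label{ass:det}
For at least one $G=(G_x,G_y)\in\{F,m_+\}$, there is a function $W$ on $\mathbb R^n\times\mathbb R^n$ with $\|x-\tilde x\|_{P_1}^2\le W(x,\tilde x)\le\|x-\tilde x\|_{P_2}^2$ such that
\begin{equation}
W\big(G_x(x,u)+w,G_x(\tilde x,u)+\tilde w\big)\le\eta W(x,\tilde x)+\|w-\tilde w\|_Q^2+\|G_y(x,u)-G_y(\tilde x,u)\|_R^2
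\label{eq:diss}
\end{equation}
for all $x,\tilde x\in\mathbb X$, $u\in\mathbb U$, and $w,\tilde w\in\mathbb R^n$.
\end{assumption}

\begin{remark}
The case $G=m_+$ is Assumption~1 of \cite{Wolff}. The case $G=F$ is the assumption made for MHE with an exact model \cite{Schiller}, and it places no condition on the GP. The estimators use the constants, but they know neither $W$ nor which case holds. Conservative constants suffice: after scaling $W$, any $P_2$ and $S$ are admissible if $P_1$ and $1-\eta$ are small enough.
\end{remark}

Let $\lambda\coloneqq\lambda_{\max}(P_2,P_1)\ge1$. For the true trajectory, define
\[
\bar\sigma_t\coloneqq\max_{1\le j\le M_t}\sigma(d(t-j)),\qquad \bar\sigma_{t,q}\coloneqq\bar\sigma_{t-M\lfloor q/M\rfloor}\quad(0\le q<t).
\]
If the past is cut into windows of length $M$, counted backwards from $t$, then $\bar\sigma_{t,q}$ is the largest posterior standard deviation in the window that contains time $t-q-1$. Finally, $\lceil s\rceil$ denotes the smallest threshold $s_l\ge s$.

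\begin{theorem}
\label{thm:A}
Let Assumption~\ref{ass:det} hold and let $\mu\coloneqq(4\lambda)^{1/M}\eta<1$. Then the validated MHE \eqref{eq:A} satisfies, for all $t\ge0$,
\begin{equation}
\|e(t)\|_{P_1}\le2\mu^{t/2}\|e(0)\|_{P_2}+\sum_{q=0}^{t-1}\mu^{q/2}\Big(2\|\omega(t-q-1)\|_{S_{d(t-q-1)}}+(4+2\sqrt\kappa)\,\alpha(\lceil\bar\sigma_{t,q}\rceil)\Big).
\label{eq:boundA}
\end{equation}
In particular, it is pRES with an offset proportional to $\alpha^{\max}$. If Assumption~\ref{ass:det} holds with $G=m_+$, then $\hat l=L$ at all times, so the scheme coincides with that of \cite{Wolff}.
\end{theorem}

The proof is in Appendix~\ref{app:A}. The horizon condition $4\lambda\eta^M<1$ and the rate $\mu$ are those obtained in \cite{Wolff}. However, \eqref{eq:boundA} is unaffected by model errors at levels that the true trajectory does not reach, and an excursion into a poorly covered region is forgotten exponentially fast.

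\begin{theorem}
\label{thm:B}
Let Assumption~\ref{ass:det} hold and let $\mu\coloneqq\lambda^{1/M}\eta<1$. Then the minimax MHE \eqref{eq:B} satisfies, for all $t\ge0$,
\begin{equation}
\|e(t)\|_{P_1}^2\le\mu^t\|e(0)\|_{P_2}^2+\sum_{q=0}^{t-1}\mu^q\Big(\gamma\|\omega(t-q-1)\|_S^2+2\gamma'\alpha(\bar\sigma_{t,q})^2\Big).
\label{eq:boundB}
\end{equation}
In particular, it is pRES with an offset proportional to $\alpha^{\max}$. If $P_1=P_2$, then $\mu=\eta$ for every $M\ge1$.
\end{theorem}

The proof is in Appendix~\ref{app:B}. For $M=1$, the argument of $\alpha$ in \eqref{eq:boundB} is simply $\sigma(d(t-q-1))$.

\begin{remark}
Suppose that \cite[Thm.~1]{Wolff} applies, with the rate $\mu_0=(4\lambda)^{1/M}\eta$ from its proof, and let $B$ be its error bound. Put $a=\mu_0^{1/4}$. The form of $B$ implies $\mu_0^t\|e(0)\|_{P_2}^2\le B^2/36$, and that both $a^{2q}\|\omega(t-q-1)\|_S^2$ and $(\alpha^{\max})^2$ are at most $(1-a)^2B^2/72$. For $\gamma=2$, the right-hand side of \eqref{eq:boundB} is therefore at most $(\frac1{36}+\frac2{72}+\frac4{72})B^2=(B/3)^2$. Thus Theorem~\ref{thm:B} improves that bound even without localization.
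\end{remark}

If $P_1=P_2$ and $\omega\equiv0$, then \eqref{eq:boundB} gives
\begin{equation}
\limsup_{t\to\infty}\|e(t)\|_{P_1}^2\le\frac{2\gamma'}{1-\eta}(\alpha^{\max})^2,
\label{eq:gain}
\end{equation}
where $\gamma'\to1$ as $\gamma\to\infty$. We next show that little room is left. A \emph{setup} consists of the sets $\mathbb X,\mathbb U$, the GPs with their data, and the constants of Assumption~\ref{ass:det}. An \emph{estimator} is now any deterministic rule that computes $\hat x(t)$ from the setup, $\hat x(0)$, and all past inputs and outputs.

\begin{theorem}
\label{thm:lower}
Consider setups with $P_1=P_2=I$ and plants that satisfy Assumption~\ref{ass:det} with $G=F$.
\begin{enumerate}
\item[(i)] For all $\eta\in(0,1)$ and $c<2$, there is a setup in which every estimator has $\limsup_t\|e(t)\|^2>c\,(\alpha^{\max})^2/(1-\eta)$ along a disturbance-free trajectory of some linear plant.
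\item[(ii)] If an estimator satisfies \eqref{eq:boundB} for all such setups and plants, with $\gamma$ and $2\gamma'$ replaced by $c_1>0$ and $c_2>0$, then $1/c_1+1/c_2\le1$.
\item[(iii)] There is a setup with exact training data in which every estimator has $\limsup_t\|e(t)\|\ge1/2$ for some plant and some disturbance-free trajectory with $F(d(t))=m_+(d(t))$ for all $t$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By (i), the constant $2$ in \eqref{eq:gain} is optimal in the worst case over dimensions and data sets. By (ii), the disturbance coefficient must exceed one, and for each $\gamma$ the coefficient $2\gamma'$ is within a factor of two of the best possible. By (iii), $\alpha$ cannot be replaced by the model error on the true trajectory alone.

To express the bounds through the posterior variance, we use the following regularity condition.
\begin{assumption}
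\label{ass:rkhs}
For every $i$, $\tau_i>0$, and $F_i$ belongs to the reproducing kernel Hilbert space $H_i$ of $k_i$ on $\mathbb R^{n_d}$.
\end{assumption}
With the training errors $\varepsilon_i\coloneqq Y_i-(F_i(d_j))_{j=1}^N$, define
\[
\beta_i\coloneqq\|F_i\|_{H_i}+\big(\tau_i^{-1}\varepsilon_i^\top K_i(K_i+\tau_iI)^{-1}\varepsilon_i\big)^{1/2},\qquad\beta\coloneqq\|S\|^{1/2}\max_i\beta_i.
\]
For \eqref{eq:A}, take $s_l=2^{l-1}s_1$ with $s_1^2=\sum_i\tau_i\sigma_{f,i}^2/(N\sigma_{f,i}^2+\tau_i)$. Since $\sigma^2\le\sum_i\sigma_{f,i}^2$, this needs $L=O(\log N)$ levels for fixed hyperparameters.

\begin{corollary}
\label{cor:gp}
Let Assumptions~\ref{ass:det} and~\ref{ass:rkhs} hold.
\begin{enumerate}
\item[(i)] Theorems~\ref{thm:A} and~\ref{thm:B} hold with $\alpha(\lceil\bar\sigma_{t,q}\rceil)$ replaced by $2\beta\bar\sigma_{t,q}$ and $\alpha(\bar\sigma_{t,q})$ replaced by $\beta\bar\sigma_{t,q}$.
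\item[(ii)] Fix $F$, $S$, and the hyperparameters. Let $d_1,\dots,d_N$ be independent samples from a distribution $\mathcal P$ on $\mathcal Z$, and let $\mathbb E[\varepsilon_i\varepsilon_i^\top\mid D]\le C_1I$. Suppose that the online trajectory is independent of the training data and that the law of every $d(t)$ is at most $C_2\mathcal P$. Then, for $N\ge2$ and $t\ge1$,
\[
\mathbb E\big[\beta^2\bar\sigma_t^2\big]\le C\,M\,\frac{(\log N)^{2n_d+2}}{N},
\]
where $C$ does not depend on $N$, $M$, $t$, or $\mathcal P$.
\end{enumerate}
\end{corollary}

The proof in Appendix~\ref{app:cor} uses standard regression estimates. Part (ii) gives a root mean square offset of order $N^{-1/2}$, up to logarithms, without requiring the data to cover $\mathcal Z$. Under the same conditions, $\alpha^{\max}$ need not decrease at all: exact samples taken only at zeros of $F$ give $m_+\equiv0$ for every $N$.

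\section{APPLICATION TO A SCALAR SYSTEM}
\label{sec:ex}
The following example can be analyzed exactly. Let $\mathbb X=[0,1]$, with no control input. Both GPs use $k(x,x')=16^{-(x-x')^2}$ and $\tau_i=0$. The plant is
\[
f(x)=k\big(\max\{x,\tfrac78\},1\big),\qquad h(x)=\min\{0,x-\tfrac78\}.
\]
The map $f$ has Lipschitz constant at most $\ln2<0.7$, takes values in $[\frac78,1]$, and fixes $1$. Since $(a+b)^2\le\frac32a^2+3b^2$, Assumption~\ref{ass:det} holds with $G=F$, $P_1=P_2=R=1$, $Q=3$, and $\eta=\frac34$.

Take exact samples at arbitrarily many distinct points of $(\frac78,1]$, one of which is $1$. The targets for $f$ form a column of the Gram matrix, so $m_+=(k(\cdot,1),0)$. This model is exact on $[\frac78,1]$. It has the equilibria $1$ and $\frac12$, both with output zero, so it violates \eqref{eq:diss} for all choices of $W$ and of the constants. Thus detectability is not always inherited, which was asked in \cite[Rem.~1]{Wolff}.

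Let $\omega\equiv0$, $x(0)\ge\frac78$, and $\hat x(0)\in[0,\frac12]$. Then $y\equiv0$ and $x(t)\to1$. For the scheme of \cite{Wolff}, with any horizon, any positive discount factor, and any positive definite weights, the only candidate with zero cost is the undisturbed run of the learned model from the prior. Since $k(\cdot,1)$ maps $[0,\frac12]$ into itself, $\hat x(t)\le\frac12$ for all $t$. Hence $\liminf_t|e(t)|\ge\frac12$, no matter how many samples were taken.

In contrast, $s_0\coloneqq\min_{[0,7/8]}\sigma$ is positive because $k$ is strictly positive definite, and $\alpha(s)=0$ for $s<s_0$. Moreover, $\sigma(x(t))\to\sigma(1)=0$. If $0<s_1<s_0$, only finitely many windows contribute a model error term to \eqref{eq:boundA} and \eqref{eq:boundB}. The error therefore converges to zero exponentially, for the validated MHE with $M\ge5$ and for the minimax MHE with $M\ge1$. In particular, the local bounds cannot be obtained by a better analysis of the unmodified scheme.

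\section{CONCLUSION}
\label{sec:con}
For continuous plants on compact sets that are exponentially detectable with known constants, we obtained GP based MHE schemes whose error depends only on the local model error. Neither detectability of the learned model nor a known model error bound is needed. For quadratic Lyapunov functions, the minimax scheme approaches the optimal worst-case gain from model error to estimation error.

Both schemes rely on global optimization. Efficient approximations of the minimax scheme, and the exact trade-off between its two gains, remain open.

\section*{APPENDIX}
\setcounter{subsection}{0}

\subsection{Two auxiliary lemmas}
Fix $t\ge1$ and let $c_t\coloneqq(\sum_{q=0}^{M_t-1}\eta^q)^{1/2}$. Define $\omega_z^G$ and $\rho^G$ like $\omega_z$ and $\rho$, with $G$ in place of $m_+$. We write $x$ for the true state sequence on the window. It is a candidate with $\bar\sigma(x)=\bar\sigma_t$ and $\omega_x^F=\omega$. By \eqref{eq:alpha}, every candidate satisfies
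\begin{equation}
\|\rho^F(z)-\rho(z)\|\le c_t\,\alpha(\bar\sigma(z)).
\label{eq:mis}
\end{equation}

\begin{lemma}
\label{lem:pair}
Let Assumption~\ref{ass:det} hold for $G$, and let $z,z'$ be candidates of level at most $s$. Then
\begin{align}
g(z,z')&\le\|\rho^G(z)-\rho^G(z')\|,\label{eq:g}\\
\|z(t)-z'(t)\|_{P_1}&\le r(z)+r(z')+2c_t\alpha(s).\label{eq:pair}
\end{align}
If $G=m_+$, the last term in \eqref{eq:pair} can be omitted.
\end{lemma}
\textbf{Proof:} Apply \eqref{eq:diss} with $w=z(j+1)-G_x(d_z(j))$ and $\tilde w=z'(j+1)-G_x(d_{z'}(j))$. Since $y(j)$ cancels in $\omega_z^G(j)-\omega_{z'}^G(j)$, this reads
\[
W(z(j+1),z'(j+1))\le\eta W(z(j),z'(j))+\|\omega_z^G(j)-\omega_{z'}^G(j)\|_S^2.
\]
Iterating over the window and using the bounds on $W$ gives
\[
\|z(t)-z'(t)\|_{P_1}^2\le\|\pi(z)-\pi(z')\|^2+\|\rho^G(z)-\rho^G(z')\|^2.
\]
This proves \eqref{eq:g}. It also gives $\|z(t)-z'(t)\|_{P_1}\le\|(\pi(z),\rho^G(z))\|+\|(\pi(z'),\rho^G(z'))\|$. Since $S\le S_d$, we have $\|(\pi(z),\rho(z))\|\le r(z)$, which settles the case $G=m_+$. For $G=F$, use \eqref{eq:mis} in addition. \hfill$\blacksquare$

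The next lemma is the $M$-step argument of \cite{Schiller}, with the windows tracked explicitly.
\begin{lemma}
\label{lem:unroll}
Let $a\in\{1,2\}$, $C\ge1$, and $\mu=(C\lambda)^{1/M}\eta$, and let $A$ be a nonnegative function. If, for all $t\ge1$,
\[
\|e(t)\|_{P_1}^a\le(C\eta^{M_t})^{a/2}\|e(t-M_t)\|_{P_2}^a+\sum_{q=0}^{M_t-1}\eta^{aq/2}A(t-q-1,\bar\sigma_t),
\]
then, for all $t\ge0$,
\[
\|e(t)\|_{P_1}^a\le(C\mu^t)^{a/2}\|e(0)\|_{P_2}^a+\sum_{q=0}^{t-1}\mu^{aq/2}A(t-q-1,\bar\sigma_{t,q}).
\]
\end{lemma}
\textbf{Proof:} The case $t=0$ follows from $P_1\le P_2$, and the cases $1\le t\le M$ follow from $\eta\le\mu$. For $t>M$, the first term on the right of the hypothesis is at most $\mu^{aM/2}\|e(t-M)\|_{P_1}^a$. Insert the claim for $t-M$ and use $\eta\le\mu$ and $\bar\sigma_{t-M,q}=\bar\sigma_{t,q+M}$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:A}}
\label{app:A}
\textbf{Proof:} Fix $t\ge1$. Let $l^*$ be the index with $s_{l^*}=\lceil\bar\sigma_t\rceil$, so that $x\in\mathcal C_{l^*}$, and put $b^*\coloneqq c_t\alpha(s_{l^*})$. By the choice of $\hat l$, by \eqref{eq:pair} on $\mathcal C_{l^*}$, and by optimality of $z^{l^*}$,
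\[
V_{\hat l}\le V_{l^*}\le r(z^{l^*})+2b^*\le r(x)+2b^*.
\]
If $\hat l\ge l^*$, then $x\in\mathcal C_{\hat l}$, and \eqref{eq:A2} gives $\|e(t)\|_{P_1}\le V_{\hat l}+r(x)$. If $\hat l<l^*$, then $z^{\hat l}\in\mathcal C_{l^*}$, and \eqref{eq:pair} together with $r(z^{\hat l})\le V_{\hat l}$ gives $\|e(t)\|_{P_1}\le V_{\hat l}+r(x)+2b^*$. In both cases,
\[
\|e(t)\|_{P_1}\le2r(x)+4b^*.
\]
Next, $\omega_x(j)=\omega(j)+F(d(j))-m_+(d(j))$ and $S_d\le\kappa S$. The triangle inequality yields
\[
r(x)\le\eta^{M_t/2}\|e(t-M_t)\|_{P_2}+\sum_{q=0}^{M_t-1}\eta^{q/2}\|\omega(t-q-1)\|_{S_{d(t-q-1)}}+\sqrt\kappa\,b^*.
\]
Since $c_t\le\sum_{q=0}^{M_t-1}\eta^{q/2}$, Lemma~\ref{lem:unroll} applies with $a=1$, $C=4$, and $A(j,s)=2\|\omega(j)\|_{S_{d(j)}}+(4+2\sqrt\kappa)\alpha(\lceil s\rceil)$. This proves \eqref{eq:boundA}. The pRES property follows from $\alpha\le\alpha^{\max}$ and the inequality $\sum_q\mu^{q/2}a_q\le(1-\mu^{1/4})^{-1}\max_q\mu^{q/4}a_q$ for $a_q\ge0$.

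If $G=m_+$, Lemma~\ref{lem:pair} gives $V_l=r(z^l)$ whenever $\mathcal C_l\neq\emptyset$. These values are nonincreasing in $l$, so $\hat l=L$. The set $\mathcal C_L$ contains all candidates, which proves the last claim. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:B}}
\label{app:B}
\textbf{Proof:} Fix $t\ge1$. We first show that the optimal value in \eqref{eq:B3} is nonpositive. Take two pairs $(z_i,\nu_i)$, $i=1,2$, and abbreviate $b_i=b(z_i,\nu_i)$. If $\bar\sigma(z_2)\le\bar\sigma(z_1)$, then \eqref{eq:B1} gives
\[
g(z_1,z_2)\le b_1+\|\rho(z_2)-\nu_1\|\le b_1+b_2+\|\nu_1-\nu_2\|.
\]
By symmetry, the outer inequality holds for either order of the levels. Young's inequality with $1/\gamma+1/\gamma'=1$ and $(b_1+b_2)^2\le2(b_1^2+b_2^2)$ then give
\begin{equation}
\|z_1(t)-z_2(t)\|_{P_1}^2\le\|\pi(z_1)-\pi(z_2)\|^2+\gamma\|\nu_1-\nu_2\|^2+2\gamma'(b_1^2+b_2^2).
\label{eq:two}
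\end{equation}

Now take finitely many pairs $(z_i,\nu_i)$ with costs $J_i$, and let $\xi^*$ minimize $\psi(\xi)\coloneqq\max_i[\|\xi-z_i(t)\|_{P_1}^2-J_i]$. At $\xi^*$, a convex combination of the gradients of the active functions vanishes. Hence $\xi^*=\sum_i\theta_iz_i(t)$ for a probability vector $\theta$ supported on active indices. For any vectors $a_i$ with mean $\bar a=\sum_i\theta_ia_i$, and any inner product norm,
\[
\sum_i\theta_i\|a_i-\bar a\|^2=\frac12\sum_{i,j}\theta_i\theta_j\|a_i-a_j\|^2\le\sum_i\theta_i\|a_i\|^2.
\]
We apply the identity to $z_i(t)$, then \eqref{eq:two}, and then the inequality to $\pi(z_i)$ and $\nu_i$:
\begin{align*}
\psi(\xi^*)&=\frac12\sum_{i,j}\theta_i\theta_j\|z_i(t)-z_j(t)\|_{P_1}^2-\sum_i\theta_iJ_i\\
&\le\sum_i\theta_i\big(\|\pi(z_i)\|^2+\gamma\|\nu_i\|^2+2\gamma'b_i^2-J_i\big)=0.
\end{align*}
Thus any finitely many of the compact sets $\{\xi:\|\xi-z(t)\|_{P_1}^2\le J(z,\nu)\}$ have a common point, and therefore all of them do. Consequently,
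\begin{equation}
\|\hat x(t)-z(t)\|_{P_1}^2\le J(z,\nu)\qquad\text{for all }(z,\nu).
\label{eq:all}
\end{equation}

It remains to evaluate $J$ at the true pair $(x,\nu^*)$, where $\nu^*\coloneqq\rho^F(x)$. Put $b^*\coloneqq c_t\alpha(\bar\sigma_t)$. By \eqref{eq:mis}, $\|\rho(x)-\nu^*\|\le b^*$. Let $\bar\sigma(z')\le\bar\sigma_t$. If $G=F$, then \eqref{eq:g} and \eqref{eq:mis} for $z'$ give
\[
g(x,z')\le\|\nu^*-\rho^F(z')\|\le\|\nu^*-\rho(z')\|+b^*.
\]
If $G=m_+$, then $g(x,z')\le\|\rho(x)-\rho(z')\|\le\|\nu^*-\rho(z')\|+b^*$ as well. Hence $b(x,\nu^*)\le b^*$, and \eqref{eq:all} yields
\[
\|e(t)\|_{P_1}^2\le\eta^{M_t}\|e(t-M_t)\|_{P_2}^2+\sum_{q=0}^{M_t-1}\eta^q\big(\gamma\|\omega(t-q-1)\|_S^2+2\gamma'\alpha(\bar\sigma_t)^2\big).
\]
Lemma~\ref{lem:unroll} with $a=2$ and $C=1$ proves \eqref{eq:boundB}. After taking square roots, pRES follows as in Appendix~\ref{app:A}. \hfill$\blacksquare$

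\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
\textbf{Proof:} The plants below have no control input, and $W(x,\tilde x)=\|x-\tilde x\|^2$.

(i) We use the regular simplex, the extremal configuration in Jung's theorem. Let $\mathbf e_j$ denote the unit coordinate vectors, and let $n\ge2$, $p=n+1$, and $\mathbb X=\mathrm{conv}\{\mathbf e_1,\dots,\mathbf e_n\}$. The vectors $\zeta_j\coloneqq(\mathbf e_j+\mathbf e_{n+1})/\sqrt2\in\mathbb R^p$, $j\le n$, have norm one and mutual distance one. Define matrices $C_0,\dots,C_n$ by
\[
C_0\mathbf e_j=\zeta_j,\qquad C_i\mathbf e_i=0,\qquad C_i\mathbf e_j=2\zeta_j\quad(i\ge1,\ j\ne i).
\]
Plant $i$ is $F^{(i)}(x)=(x,C_ix)$, $i=1,\dots,n$. The columns of $C_i$ have mutual distance two. The entries of a difference $\Delta$ of two points of $\mathbb X$ sum to zero, so
\[
\|C_i\Delta\|^2=-\frac12\sum_{j,k}\Delta_j\Delta_k\|C_i\mathbf e_j-C_i\mathbf e_k\|^2=-2\sum_{j\ne k}\Delta_j\Delta_k=2\|\Delta\|^2.
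\]
For $\theta>1$, set $Q=\frac{\theta}{\theta-1}I$ and $R=\frac{\theta-\eta}{2}I$. Then, for every $w$,
\[
\|\Delta+w\|^2\le\theta\|\Delta\|^2+\|w\|_Q^2=\eta\|\Delta\|^2+\|w\|_Q^2+\|C_i\Delta\|_R^2,
\]
so all $n$ plants satisfy \eqref{eq:diss}.

Let $m^0(x)=(x,C_0x)$. Since $(C_i-C_0)\mathbf e_j=\pm\zeta_j$, convexity gives $\|F^{(i)}-m^0\|_S\le\sqrt{(\theta-\eta)/2}$ on $\mathbb X$. For a squared exponential kernel $k$, the span of $\{k(\cdot,d):d\in\mathbb X\}$ is dense in $C(\mathbb X)$ \cite{Steinwart}. Moreover, any expansion $\sum_ja_jk(\cdot,d_j)$ is the posterior mean for the targets $(K+\tau I)a$. Hence, for each $\delta>0$, there are data with $\|m_+-m^0\|_S\le\delta$ on $\mathbb X$. For these data, all $n$ plants have $\alpha^{\max}\le\sqrt{(\theta-\eta)/2}+\delta$.

Plant $i$ has the disturbance-free trajectory $x\equiv\mathbf e_i$ with $y\equiv0$. A given estimator thus returns the same $\hat x(t)$ for all $i$, while $\frac1n\sum_i\|\hat x(t)-\mathbf e_i\|^2\ge1-\frac1n$. So, for some $i$, $\|e(t)\|^2\ge1-\frac1n$ infinitely often. The claim follows because
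\[
\frac{1-1/n}{\big(\sqrt{(\theta-\eta)/2}+\delta\big)^2}\to\frac2{1-\eta}\qquad\text{as }n\to\infty,\ \theta\to1,\ \delta\to0.
\]

(ii) Let $\mathbb X=[-1,1]$ and $Q=R=1$, and let all targets be zero, so that $m_+\equiv0$. For $b\in[0,1]$, the two plants $f\equiv\pm b$, $h\equiv0$ satisfy \eqref{eq:diss} and have $\alpha^{\max}=b$. Take $x(0)=\hat x(0)=v(0)=0$ and $w(0)=\pm(1-b)$. Then $x(1)=\pm1$ and $y(0)=0$, so $|e(1)|\ge1$ for one of the signs. Hence $1\le c_1(1-b)^2+c_2b^2$. The choice $b=c_1/(c_1+c_2)$ gives $1\le c_1c_2/(c_1+c_2)$.

(iii) Let $\mathbb X=[1,3]$, $k(x,x')=2^{-(x-x')^2/3}$, and $\tau_i=0$. Use the single regression input $3$ with target $(2^{4/3},0)$. Then $m_+(1)=(1,0)$ and $m_+(2)=(2,0)$. For $i=1,2$, consider
\[
f^{(i)}(x)=i+\frac{2^{4/3}-i}{3-i}(x-i),\qquad h\equiv0.
\]
Both plants reproduce the sample exactly. Their slopes lie in $(0,0.77)$, so $(a+b)^2\le\frac32a^2+3b^2$ gives \eqref{eq:diss} with $\eta=0.9$, $Q=3$, and $R=1$. Plant $i$ has the equilibrium $x\equiv i$, at which it agrees with $m_+$. The two equilibria are at distance one and produce the same output, which proves the claim. \hfill$\blacksquare$

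\subsection{Proof of Corollary~\ref{cor:gp}}
\label{app:cor}
\textbf{Proof:} (i) We use the usual decomposition of the regression error, compare \cite{Chowdhury}. Fix $i$ and let $\Phi:H_i\to\mathbb R^N$ be evaluation at $D$. Put $\varphi=k_i(d,\cdot)$ and $T=\Phi^*\Phi+\tau_iI$. Since $K_i=\Phi\Phi^*$, we have $T^{-1}\Phi^*=\Phi^*(K_i+\tau_iI)^{-1}$, and therefore
\[
\sigma_i^2(d)=\tau_i\langle\varphi,T^{-1}\varphi\rangle,\qquad F_i-m_{+,i}=T^{-1}(\tau_iF_i-\Phi^*\varepsilon_i).
\]
The Cauchy--Schwarz inequality and $T\ge\tau_iI$ give
\[
|F_i(d)-m_{+,i}(d)|\le\|T^{-1/2}\varphi\|\big(\tau_i\|T^{-1/2}F_i\|+\|T^{-1/2}\Phi^*\varepsilon_i\|\big)\le\beta_i\sigma_i(d).
\]
Thus $\alpha(s)\le\beta s$. Furthermore, $\|T\|\le N\sigma_{f,i}^2+\tau_i$ implies $\sigma(d)\ge s_1$ for all $d$. Hence $\lceil\bar\sigma_{t,q}\rceil\le2\bar\sigma_{t,q}$, and (i) follows.

(ii) Let $\Gamma_N$ be the maximum of $\log\det(I+K_i/\tau_i)$ over $i$ and over all choices of $N$ inputs in a fixed cube containing $\mathcal Z$. For squared exponential kernels, $\Gamma_N=O((\log N)^{n_d+1})$ \cite[Thm.~5]{Srinivas}. Since $a/(1+a)\le\log(1+a)$ for $a\ge0$, the trace of $K_i(K_i+\tau_iI)^{-1}$ is at most $\Gamma_N$. Consequently,
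\begin{equation}
\mathbb E[\beta^2\mid D]\le2\|S\|\sum_i\big(\|F_i\|_{H_i}^2+C_1\Gamma_N/\tau_i\big).
\label{eq:beta}
\end{equation}
Let $\sigma_{i,j}^2$ be the posterior variance given the first $j$ inputs. Taking successive Schur complements gives
\[
\Gamma_N\ge\sum_{j=1}^N\log\Big(1+\frac{\sigma_{i,j-1}^2(d_j)}{\tau_i}\Big)\ge\sum_{j=1}^N\frac{\sigma_{i,j-1}^2(d_j)}{\tau_i+\sigma_{f,i}^2}.
\]
The input $d_j$ is independent of its predecessors, and $\sigma_i^2\le\sigma_{i,j-1}^2$. Taking expectations therefore yields
\begin{equation}
\mathbb E\int\sigma^2\,\mathrm d\mathcal P\le\frac{\Gamma_N}{N}\sum_i(\tau_i+\sigma_{f,i}^2).
\label{eq:var}
\end{equation}
Finally, $\bar\sigma_t^2\le\sum_{j=1}^{M_t}\sigma^2(d(t-j))$, so the assumptions on the online trajectory give $\mathbb E[\beta^2\bar\sigma_t^2]\le MC_2\,\mathbb E[\beta^2\int\sigma^2\,\mathrm d\mathcal P]$. The integral depends only on $D$. Conditioning on $D$ and applying \eqref{eq:beta} and \eqref{eq:var} completes the proof. \hfill$\blacksquare$

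\end{document}
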